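# An infinite cascade of phase transitions in a multicolored random reinforced urn with growing batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multicolored, multiple-drawing random reinforced urn of Yang, Hu, Li and Bai, the number $N_n$ of balls drawn at stage $n$ is bounded, and the colors with the largest mean reinforcement end up sharing the urn. We ask what happens to these tied colors when $N_n$ grows. For $N_n\sim\exp(n^\beta)$ there are infinitely many phase transitions, at $\beta=\frac12,\frac34,\frac56,\dots$. At each of them one more moment of the reinforcement starts to break ties: first the smaller variance wins, then the larger third moment, then the smaller fourth moment, and so on. For $\beta\ge\frac12$, the colors that remain tied exchange the lead forever. Under a nondegeneracy condition, the limit set of the composition consists exactly of the mixtures of at most three of them. We also characterize the schedules for which the urn, used as a bandit algorithm, always finds the largest mean. For geometric schedules no ranking of reinforcement laws exists: every tournament is realized by almost sure dominance.

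## 1. Introduction

In the urn of Eggenberger and Pólya [7], a drawn ball is returned together with a fixed number of balls of its color, and the proportions converge to a random limit. In the randomly reinforced urn (RRU), the number of added balls is random and its law depends on the color. The paper [15] showed that a color with strictly largest mean reinforcement takes over the urn. For equal means, the limit proportion has no atoms [1]. Exact growth orders were found in [13] for two colors and in [23] for several colors.

Multiple drawing was studied for two colors in [4, 5, 6]. Yang, Hu, Li and Bai [21] treated $d$ colors with correlated reinforcements. At stage $n$ a batch of $N_n$ balls is drawn, $X_{nk}$ of them have color $k$, and the number of balls of that color becomes
$$H_{nk}=H_{n-1,k}+A_{nk}X_{nk}.\tag{1}$$
They proved that $H_{nk}/H_{nj}^{m_k/m_j}$ has a limit in $(0,\infty)$, where $m_k$ is the reinforcement mean. Thus the colors of largest mean all keep a positive share and the others vanish. Their batches are bounded, as are those of the later bandit model [22].

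A feature of (1) is that a single variable $A_{nk}$ multiplies all $X_{nk}$ balls. A large batch therefore averages out the sampling noise but not the reinforcement noise. This suggests a question: *how fast can the batches grow before the means stop determining which colors survive, and what determines it afterwards?*

We answer this for bounded i.i.d. reinforcement vectors. Let $\delta_n$ be the size of the $n$th batch relative to all earlier ones, as defined in (2).

1. Colors with equal means stay comparable if and only if $\sum\delta_n^2<\infty$, unless their reinforcements are almost surely identical (Theorem 3.2).
2. Beyond this threshold, higher moments break ties, according to a criterion with a sharp constant (Theorem 3.3). For $N_n\sim\exp(n^\beta)$, the $r$th moment has critical exponent $1-1/(2r-2)$ (Corollary 3.4).
3. For $\frac12\le\beta<1$ we find the almost sure limit set of the composition and its limit in distribution (Theorems 3.5 and 3.6). Any three of the colors that remain tied share the urn infinitely often, and no four do.
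4. The colors of smaller mean vanish for every reinforcement law if and only if $\sum_{i\le n}\delta_i^2=o(\sum_{i\le n}\delta_i)$ (Theorem 4.1). For geometric batches, pairwise dominance can follow any tournament (Theorem 4.2).

The closest earlier work on rapid growth concerns deterministic reinforcement. Pemantle [16] found a square-summability threshold of the same form for a time-dependent Pólya urn with one draw per stage; see also Sidorova [19]. There the proportion is a martingale and converges on both sides of the threshold. Schapira [18] studies fixation when the number of draws grows and the sampling weights are nonlinear. We know of no earlier treatment of color-dependent random reinforcement with $\sum\delta_n^2=\infty$.

Several ideas come from elsewhere. That multiplicative growth rewards the expected logarithm, and so penalizes variance, is classical [9, 11]. The alternating lexicographic order on moments occurs in the theory of stochastic dominance [8]. Our recurrence and transience proofs use the Lyapunov method of Lamperti [12]. The analysis of geometric batches uses invasion rates, as in ecology [2, 3], and its conclusion is an analogue of McGarvey's theorem on majority voting [14].

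Section 2 fixes the model. Section 3 describes the composition of the urn, and Section 4 concerns bandits and geometric batches. Appendix A proves the main results, using technical lemmas from Appendix B and standard facts from Appendix C.

## 2. Notation and Assumptions

The urn starts with $H_{0k}\ge1$ balls of color $k\in\{1,\dots,d\}$, where $d\ge2$, and evolves by (1). Put $S_n=\sum_kH_{nk}$ and $\mathbf Z_n=\mathbf H_n/S_n$. Let $\mathcal F_n$ be generated by $(\mathbf X_i,\mathbf A_i)_{i\le n}$, and write $\mathbb E_n=\mathbb E(\,\cdot\mid\mathcal F_n)$.

I. *Schedule.* The batch sizes $N_n$ are deterministic positive integers. Define
$$T_n=S_0+\sum_{i=1}^nN_i,\qquad \delta_n=\frac{N_n}{T_{n-1}},\qquad D_{n,r}=\sum_{i=1}^n\delta_i^r,\qquad V_n=D_{n,2}.\tag{2}$$
Since $T_n=S_0\prod_{i\le n}(1+\delta_i)\to\infty$, we always have $D_{n,1}\to\infty$.

II. *Drawing.* Given $\mathcal F_{n-1}$, the vector $\mathbf X_n$ counts the colors in a sample of $N_n$ balls, taken with or without replacement. In the second case we require integer ball counts and $\delta_n\le1$.

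III. *Replacement.* The vectors $\mathbf A_n$ are i.i.d. copies of $\mathbf A=(A_1,\dots,A_d)$, and $\mathbf A_n$ is independent of $(\mathcal F_{n-1},\mathbf X_n)$. The components of $\mathbf A$ may be dependent. Write $\mu_{k,r}=\mathbb EA_k^r$, $m_k=\mu_{k,1}$ and $m=\max_km_k$.

The first two assumptions are in force throughout.

**Assumption 1.** There is a constant $K$ with $1\le A_k\le K$ for all $k$.

**Assumption 2.** There is a constant $C_1$ with $\delta_n\le C_1$ for all $n$.

The third is imposed only where stated.

**Assumption 3.** $V_\infty=\infty$ and $\delta_n\log n\to0$.

Our main example is
$$N_n\sim c_0\exp(n^\beta),\qquad c_0>0,\quad 0<\beta<1.\tag{3}$$
The Stolz–Cesàro theorem gives $\delta_n\sim\beta n^{\beta-1}$, so Assumption 3 holds exactly when $\beta\ge\frac12$.

The sampling fraction $\epsilon_n=N_n/S_{n-1}$ is $\mathcal F_{n-1}$-measurable. We have $T_n\le S_n\le KT_n$. Under either drawing rule,
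$$\frac{\delta_n}K\le\epsilon_n\le\delta_n,\qquad \mathbb E_{n-1}X_{nk}=\epsilon_nH_{n-1,k},\qquad \operatorname{Var}(X_{nk}\mid\mathcal F_{n-1})\le\epsilon_nH_{n-1,k}.\tag{4}$$
We write $\Delta Y_n=Y_n-Y_{n-1}$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

## 3. Asymptotic properties of $\mathbf Z_n$

### 3.1. The threshold for coexistence

We first show that the sampling noise contributes only a convergent factor. Put
$$L_{nk}=\sum_{i=1}^n\log(1+\epsilon_iA_{ik}).$$

**Lemma 3.1.** For every $k$, the sequence $\log H_{nk}-L_{nk}$ converges almost surely to a finite limit.

This locates the point at which the description in [21] stops being valid.

**Theorem 3.2.**

(i) If $V_\infty<\infty$, then for all $k,j$ the ratio $H_{nk}/H_{nj}^{m_k/m_j}$ converges almost surely to a limit in $(0,\infty)$. Moreover, $\mathbf Z_n$ converges almost surely, and its limit has support $\{k:m_k=m\}$.

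(ii) If $V_\infty=\infty$, $m_k=m_j$ and $\mathbb P(A_k\ne A_j)>0$, then $\sup_n|\log(H_{nk}/H_{nj})|=\infty$ almost surely.

### 3.2. Ties broken by higher moments

Fix colors $k,j$ with $\mathbb P(A_k\neq A_j)>0$. Let $r$ be the least order at which $\mu_{k,r}\ne\mu_{j,r}$, with $r=\infty$ if the two laws agree. When $r<\infty$, label the colors so that
$$b=\frac{(-1)^{r-1}}r(\mu_{k,r}-\mu_{j,r})>0.$$
Set $\sigma^2=\operatorname{Var}(A_k-A_j)$ and $\Theta_{n,r}=D_{n,r}/\sqrt{2V_n\log\log V_n}$.

**Theorem 3.3.** Under Assumption 3, the following hold almost surely.

(i) If $r<\infty$ and $\liminf_n\Theta_{n,r}>m^{r-1}\sigma/b$, then $H_{nk}/H_{nj}\to\infty$. If $\Theta_{n,r}\to\infty$, which is automatic for $r\le2$, then
$$\log(H_{nk}/H_{nj})\sim b\,m^{-r}D_{n,r}.$$

(ii) If $r=\infty$, or if $\limsup_n\Theta_{n,r}<m^{r-1}\sigma/b$, then every point of $[0,\infty]$ is a limit point of $H_{nk}/H_{nj}$.

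Define $\beta_r=1-\frac1{2r-2}$ for $r\ge2$, and $\beta_\infty=1$.

**Corollary 3.4.** Assume (3) and $2\le r\le\infty$. Almost surely:

(i) If $\beta<\frac12$, then $H_{nk}/H_{nj}$ converges in $(0,\infty)$.

(ii) If $r\ge3$ and $\frac12\le\beta\le\beta_r$, then $H_{nk}/H_{nj}$ has limit set $[0,\infty]$.

(iii) If $\beta>\beta_r$, or if $r=2$ and $\beta=\frac12$, then
$$\log\frac{H_{nk}}{H_{nj}}\sim b\Big(\frac\beta m\Big)^r\sum_{i=1}^ni^{-r(1-\beta)}\longrightarrow\infty.$$

**Remark 3.1.** Every order $r$ occurs: take the two laws of $1+\mathrm{Bin}(r,\frac12)$ conditioned on its parity. The constant in Theorem 3.3 is also attained. If $r\ge3$ and $\delta_n\sim a(\log\log n/n)^{1/(2r-2)}$, then $\Theta_{n,r}\to a^{r-1}\sqrt{(2r-2)/(r-2)}$, so oscillation turns into dominance at an explicit value of $a$.

### 3.3. The limit set and the limit law of $\mathbf Z_n$

Assume (3) with $\frac12\le\beta<1$. Let $R$ be the smallest integer $R\ge2$ with $\beta\le\beta_{R+1}$. Thus $R=2$ on $[\frac12,\frac34]$, $R=3$ on $(\frac34,\frac56]$, and so on. Let $W$ be the set of colors that maximize
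$$\big(\mu_{k,1},\,-\mu_{k,2},\,\mu_{k,3},\,\dots,\,(-1)^{R-1}\mu_{k,R}\big)$$
in the lexicographic order. A *contrast* is a vector whose coordinates sum to zero.

**Assumption 4.** $\operatorname{Var}(\sum_{k\in W}c_kA_k)>0$ for every nonzero contrast $(c_k)_{k\in W}$.

This holds, for instance, for independent nonconstant reinforcements. Some such condition is needed, since colors with $A_k=A_j$ move together by Lemma 3.1.

**Theorem 3.5.** Assume (3) with $\frac12\le\beta<1$. Then $Z_{nj}\to0$ almost surely for every $j\notin W$. Under Assumption 4, the set of limit points of $(\mathbf Z_n)$ is almost surely
$$\Big\{\mathbf z\in[0,1]^d:\ \sum_kz_k=1,\quad \operatorname{supp}\mathbf z\subseteq W,\quad |\operatorname{supp}\mathbf z|\le3\Big\}.$$

The number three comes from recurrence of random walk in the plane: the log-ratios among $q$ tied colors behave like a walk in dimension $q-1$. Visits to proper mixtures are rare, however. At a fixed late stage, one color holds almost the whole urn.

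**Theorem 3.6.** Assume (3) with $\frac12\le\beta<1$, and Assumption 4. Let $\mathbf G\sim\mathcal N(0,\operatorname{Cov}\mathbf A)$, and put
$$\gamma_k=\frac{2(-\beta/m)^R\,\mu_{k,R+1}}{(R+1)\sqrt{2\beta-1}}\quad\text{if }\beta=\beta_{R+1},\qquad\gamma_k=0\quad\text{otherwise}.$$
Then $\mathbf Z_n$ converges in distribution to the vertex of the simplex with index $\arg\max_{k\in W}(G_k+\gamma_k)$.

**Remark 3.2.** Let $d=2$. Let $A_1$ take the values $1,3$ with probabilities $\frac14,\frac34$, and independently let $A_2$ take the values $2,4$ with probabilities $\frac34,\frac14$. The first two moments agree, and the third moments are $20.5$ and $22$. The results above give the following behavior.

| $\beta$ | almost sure behavior of $Z_{n2}$ | limit law of $Z_{n2}$ |
|---|---|---|
| $(0,\frac12)$ | converges | concentrated on $(0,1)$ |
| $[\frac12,\frac34)$ | limit set $[0,1]$ | Bernoulli with parameter $\frac12$ |
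| $\frac34$ | limit set $[0,1]$ | Bernoulli with parameter $\Phi(0.06\sqrt3)\approx0.54$ |
| $(\frac34,1)$ | converges to $1$ | point mass at $1$ |

**Remark 3.3.** The shared multiplier in (1) is essential. Suppose instead that each drawn ball of color $k$ receives its own independent reward in $[1,K]$, in the manner of [22]. The proof of Lemma 3.1 then applies with $m_k$ in place of $A_{ik}$ in $L_{nk}$, so ties in the mean are never broken.

## 4. Multi-armed bandits and geometric batches

In the bandit interpretation of [21], colors are arms and $Z_{n-1,k}$ is the expected share of batch $n$ given to arm $k$. We can say exactly which schedules are safe.

**Theorem 4.1.** For a given schedule, the following are equivalent.

(a) For every bounded law of $\mathbf A$ allowed in Section 2, $Z_{nk}\to0$ almost surely whenever $m_k<m$.

(b) $V_n/D_{n,1}\to0$.

If $N_{n+1}/N_n\to\rho>1$, then $\delta_n\to\rho-1$ and (b) fails. One might expect the urn then to rank the arms by some other score, such as an expected logarithm. The next theorem shows that no such score exists. Recall that a tournament declares, for each pair of distinct indices, which one beats the other.

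**Theorem 4.2.** Fix $\rho>1$, an integer $r\ge1$ and a tournament on $\{1,\dots,d\}$. There are an integer $K$ and laws $\nu_1,\dots,\nu_d$ on $\{1,\dots,K\}$, all with the same first $r$ moments, that have the following property.

Suppose that $j$ beats $k$. Run the two-color urn with colors $j,k$ and independent reinforcements of laws $\nu_j,\nu_k$, from any initial composition and with any schedule such that $N_{n+1}/N_n\to\rho$. Then the proportion of color $j$ tends to $1$ almost surely.

In particular, with doubling batches there are three arms that beat one another cyclically, each with probability one.

## Appendix A. Proofs of main results

**Proof of Lemma 3.1.** Write $H=H_{n-1,k}\ge1$ and $X=X_{nk}$. By the Cauchy–Schwarz inequality and (4),
$$\mathbb E_{n-1}\frac X{H+X}\ge\frac{(\mathbb E_{n-1}X)^2}{\mathbb E_{n-1}[X(H+X)]}\ge\frac{\epsilon_n^2H^2}{\epsilon_nH^2+\epsilon_nH+\epsilon_n^2H^2}\ge\frac{\epsilon_n}{2+C_1}.$$
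Since $H_{nk}\ge H+X$, we have $H^{-1}-H_{nk}^{-1}\ge X/(H(H+X))$. Taking expectations and telescoping gives
$$\mathbb E\sum_{n\ge1}\frac{\epsilon_n}{H_{n-1,k}}\le2+C_1.$$

Next, (1) can be written as $H_{nk}=H(1+\epsilon_nA_{nk})(1+\zeta_n)$, where
$$\zeta_n=\frac{A_{nk}}{1+\epsilon_nA_{nk}}\cdot\frac{X-\epsilon_nH}{H}>-1.$$
By independence and (4), $\mathbb E_{n-1}\zeta_n=0$ and $\mathbb E_{n-1}\zeta_n^2\le K^2\epsilon_n/H$. Hence $\sum\mathbb E\zeta_n^2<\infty$, so $\sum\zeta_n$ and $\sum\zeta_n^2$ converge almost surely. Therefore $\sum\log(1+\zeta_n)$ converges. ∎

We record some consequences for use in the remaining proofs. Let $\phi_k(x)=\mathbb E\log(1+xA_k)$. Then
$$L_{nk}=\sum_{i=1}^n\phi_k(\epsilon_i)+M_{nk},\tag{A1}$$
where $M_{nk}$ is a martingale with $|\Delta M_{nk}|\le K\delta_n$. If $V_\infty<\infty$, this martingale converges. Otherwise $M_{nk}=o(V_n)$ almost surely, by Kronecker's lemma and $\sum\delta_n^2/V_n^2<\infty$. Taylor's formula gives
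$$\Big|\phi_k(x)-\sum_{l=1}^r\frac{(-1)^{l-1}}l\mu_{k,l}\,x^l\Big|\le(Kx)^{r+1},\qquad x\ge0,\ r\ge1.\tag{A2}$$
In particular, if $m_k>m_j$, then almost surely
$$\log(H_{nk}/H_{nj})\ge K^{-1}(m_k-m_j)D_{n,1}-O(1+V_n).\tag{A3}$$

**Proof of Theorem 3.2.** (i) By Lemma 3.1, (A1) and (A2), the sequence $\log H_{nk}-m_k\sum_{i\le n}\epsilon_i$ converges. Both assertions follow, since $\sum\epsilon_i=\infty$.

(ii) Let $Q_n=L_{nk}-L_{nj}$. Then $|\Delta Q_n|\le\log K$, and $\mathbb E_{n-1}\Delta Q_n\ge-C\epsilon_n^2$ by (A2). The variable $A_k-A_j$ is centered and not identically zero, so $\mathbb P(A_k-A_j\ge a)>0$ for some $a>0$. On $\{A_{nk}-A_{nj}\ge a\}$ we have $\Delta Q_n\ge a\epsilon_n/(1+KC_1)$.

The inequality $e^x\ge1+x+x_+^2/2$ now gives, for a large fixed $\lambda$,
$$\mathbb E_{n-1}e^{\lambda\Delta Q_n}\ge1+(c\lambda^2-C\lambda)\epsilon_n^2\ge1+\epsilon_n^2.$$
Let $\tau$ be the exit time of $Q$ from $[-u,u]$. Optional stopping yields
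$$e^{-\lambda u}\,\mathbb E\sum_{n\le\tau}\epsilon_n^2\le e^{\lambda(u+\log K)}.$$
Since $\sum\epsilon_n^2=\infty$, we get $\tau<\infty$ almost surely, for every $u$. Lemma 3.1 completes the proof. ∎

**Proof of Theorem 3.3.** By Lemma B.1, $\epsilon_n\sim\delta_n/m$. Put $M_n=M_{nk}-M_{nj}$. Lemma 3.1, (A1) and (A2) give
$$\log(H_{nk}/H_{nj})=(bm^{-r}+o(1))D_{n,r}+M_n+O(1),\tag{A4}$$
where the first term is absent if $r=\infty$. For $r\le2$ we have $M_n=o(V_n)=o(D_{n,r})$, which settles these cases.

For $r\ge3$ the means agree, so $\sigma>0$. The conditional variance of $\Delta M_n$ is $\sigma^2\epsilon_n^2+O(\epsilon_n^3)$, and hence $\langle M\rangle_n\sim\sigma^2V_n/m^2$. By Lemma C.1,
$$\limsup_n\frac{\pm M_n}{\sqrt{2V_n\log\log V_n}}=\frac\sigma m.$$
Together with (A4), this proves (i). In case (ii), it shows that the log-ratio has upper limit $+\infty$ and lower limit $-\infty$. Its increments tend to zero by Lemma 3.1, so every real number is a limit point. ∎

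**Proof of Corollary 3.4.** For $\beta<\frac12$ we have $V_\infty<\infty$, and Theorem 3.2 applies. For $\beta=\frac12$ we have $V_n\sim\frac14\log n$, while $D_{n,r}$ is bounded if $r\ge3$. For $\beta>\frac12$ we have $\sqrt{V_n}\asymp n^{\beta-1/2}$, and
$$1-r(1-\beta)>\beta-\tfrac12\iff\beta>\beta_r.$$
Thus, for finite $r$, $\Theta_{n,r}\to0$ in case (ii) and $\Theta_{n,r}\to\infty$ in case (iii). Apply Theorem 3.3. ∎

**Proof of Theorem 3.5.** Let $k\in W$ and $j\notin W$. Their moments first differ at an order $r\le R$, with $b>0$. Either $r\le2$ or $\beta>\beta_r$, so $H_{nj}/H_{nk}\to0$ by Theorem 3.3 and Corollary 3.4. This proves the first assertion and settles the case $|W|=1$. If $|W|=2$, Corollary 3.4(ii) gives the whole edge. Suppose from now on that $|W|\ge3$.

*Reduction to a walk.* Let $I\subseteq W$ and $p=|I|-1$. By Assumption 4, $\operatorname{Cov}\mathbf A$ defines an inner product on the contrasts supported in $I$. Let the rows of the $p\times d$ matrix $\Gamma$ be an orthonormal basis of this space, and put $Y_n=\Gamma\mathbf L_n$.

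The vector $\Gamma\mathbf A$ is centered with identity covariance, and $\Delta Y_n=\epsilon_n\Gamma\mathbf A_n+O(\epsilon_n^2)$. The first $R$ moments agree on $W$, so (A2) gives
$$|\mathbb E_{n-1}\Delta Y_n|\le C\epsilon_n^2\delta_n^{R-1}.$$
The sequence $\delta_n^{R-1}\sqrt{V_n}$ is $O(n^{1/2-R(1-\beta)})$ for $\beta>\frac12$, and $O(\sqrt{\log n/n})$ for $\beta=\frac12$. It is bounded because $\beta\le\beta_{R+1}$. Hence $Y$ satisfies condition (B1) of Appendix B.

*No four colors.* Suppose a limit point has positive coordinates on a set $I\subseteq W$ of four colors. By Lemma 3.1, the corresponding $Y_n\in\mathbb R^3$ is bounded along a subsequence. By Lemma B.2 this has probability zero.

*Any three colors.* Fix $J\subseteq W$ with $|J|=3$, and fix $j\in J$. Take $I=W$, and choose $\Gamma$ so that its first two rows span the contrasts supported in $J$. Write $Y_n=(Y_n',Y_n'')\in\mathbb R^2\times\mathbb R^{p-2}$. Then $Y_n'$ is an invertible linear function of $(L_{nk}-L_{nj})_{k\in J\setminus\{j\}}$.

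For $k\in W\setminus J$, define the linear form $\ell_k$ by $\ell_k(\Gamma\mathbf x)=x_j-x_k$. The indicator vector of $J$ satisfies $\Gamma\mathbf 1_J=(0,w_*)$ for some $w_*$, and $\ell_k(0,w_*)=1$. Set $w_0=aw_*$ with $a>2\max_k\|\ell_k\|$. This step is void if $W=J$.

Apply Lemma B.3 with this $w_0$, simultaneously for all rational $y_0$ and $\eta>0$. Along the times it provides, $|Y_n'-y_0|\le\eta$ and
$$L_{nj}-L_{nk}\ge(a-2\|\ell_k\|)s_i-C\longrightarrow\infty,\qquad k\in W\setminus J.$$
So all colors outside $J$ have vanishing proportion along these times. By Lemma 3.1, the log-ratios of the counts within $J$ differ from the corresponding differences of $\mathbf L_n$ by a convergent vector. A translate of a dense subset of $\mathbb R^2$ is dense. Hence the limit set is dense in the face spanned by $J$ and, being closed, contains that face. ∎

**Proof of Theorem 3.6.** The increments of the martingale $\mathbf M_n=(M_{nk})_k$ are bounded. By Lemma B.1, $m^2\langle\mathbf M\rangle_n/V_n\to\operatorname{Cov}\mathbf A$ almost surely. Thus $m\mathbf M_n/\sqrt{V_n}\Rightarrow\mathbf G$ by Lemma C.2. For $k,j\in W$, (A2) gives
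$$\sum_{i\le n}(\phi_k-\phi_j)(\epsilon_i)=\Big(\frac{(-1)^R(\mu_{k,R+1}-\mu_{j,R+1})}{(R+1)m^{R+1}}+o(1)\Big)D_{n,R+1}+O(1).$$
Since $\delta_n\sim\beta n^{\beta-1}$, the ratio $D_{n,R+1}/\sqrt{V_n}$ tends to $2\beta^R/\sqrt{2\beta-1}$ if $\beta=\beta_{R+1}$, and to $0$ otherwise. Therefore, jointly in $k,j\in W$,
$$\frac m{\sqrt{V_n}}\log\frac{H_{nk}}{H_{nj}}\Rightarrow(G_k+\gamma_k)-(G_j+\gamma_j).$$
For $k\ne j$ the limit is almost surely nonzero, by Assumption 4. Since $V_n\to\infty$ and the colors outside $W$ vanish, the result follows. ∎

**Proof of Theorem 4.1.** That (b) implies (a) follows from (A3).

Conversely, suppose that $\limsup V_n/D_{n,1}>0$, so that $V_\infty=\infty$. Let $A_2=\dots=A_d=2$. Let $A_1$ equal $3$ with probability $\frac12+\eta$, and $1$ otherwise. Color 1 has strictly the largest mean, and for $0\le x\le C_1$,
$$\phi_1(x)-\phi_2(x)=\frac12\log\Big(1-\frac{x^2}{(1+2x)^2}\Big)+\eta\log\frac{1+3x}{1+x}\le-cx^2+2\eta x,$$
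with $c$ independent of $\eta$. Hence
$$\log(H_{n1}/H_{n2})\le2\eta D_{n,1}-(cK^{-2}+o(1))V_n.$$
For small $\eta>0$ the right side tends to $-\infty$ along a subsequence. Then $\liminf Z_{n1}=0$ almost surely, and (a) fails. ∎

**Proof of Theorem 4.2.** Take the laws given by Lemma B.4, and relabel the two colors so that 1 beats 2. Put
$$\psi(u)=\mathbb E\log(u+A_1)-\mathbb E\log(u+A_2).$$
This function is 1-Lipschitz on $[0,\infty)$. In the notation of Lemma B.4,
$$\mathbb E\psi(U_1)=-\Lambda_{21}>0,\qquad\mathbb E\psi(U_2)=\Lambda_{12}>0.$$
Let $Q_n=L_{n1}-L_{n2}$ and $u_n=S_n/N_{n+1}=1/\epsilon_{n+1}$. The sequence $u_n$ is bounded by a constant, because $\delta_n\to\rho-1>0$. Moreover,
$$\Delta Q_n=\log\frac{u_{n-1}+A_{n1}}{u_{n-1}+A_{n2}},\qquad u_n=\frac{N_n}{N_{n+1}}\Big(u_{n-1}+\frac{A_{n1}X_{n1}+A_{n2}X_{n2}}{N_n}\Big).$$

*Drift near the boundary.* The second identity gives $u_n=\rho^{-1}(u_{n-1}+A_{n1})+e_n$, where $\mathbb E_{n-1}|e_n|\le CZ_{n-1,2}+o(1)$ with a deterministic $o(1)$. Also $\mathbb E_nZ_{n+1,2}\le(1+KC_1)Z_{n2}$ by (4). Fix an integer $\ell$. Iterating, for $0\le i<\ell$,
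$$\mathbb E_n\Big|u_{n+i}-\sum_{l=1}^i\rho^{-l}A_{n+i+1-l,1}\Big|\le C\rho^{-i}+C_\ell(Z_{n2}+o(1)).$$
The sum is independent of $\mathcal F_n$ and has the law of the $i$th partial sum of $U_1$. Since $\mathbb E_n\Delta Q_{n+i+1}=\mathbb E_n\psi(u_{n+i})$, summing over $i$ gives
$$\mathbb E_n(Q_{n+\ell}-Q_n)\ge\ell\,\mathbb E\psi(U_1)-C-C_\ell(Z_{n2}+o(1)),$$
where $C$ does not depend on $\ell$. The same bound holds with $U_2,Z_{n1}$ in place of $U_1,Z_{n2}$.

By Lemma 3.1, $\Xi_n=\log(H_{n1}/H_{n2})-Q_n$ converges. Fix $a>0$. Choosing first $\ell$, and then $a'$ and $n_0$, large enough, we obtain
$$\mathbb E_n(Q_{n+\ell}-Q_n)\ge1\quad\text{on }\{|\Xi_n|\le a,\ |Q_n|\ge a'\},\quad n\ge n_0.\tag{A5}$$

*Escape to $+\infty$.* Let $E=\{Q_n\to\infty\}\cup\{\sup_n|\Xi_n|>a\}$, and start at any time $n\ge n_0$. Recall that $|\Delta Q_n|\le\log K$.

First, (A5) and the strong law for martingales with bounded increments show that, almost surely, either $E$ occurs or $Q$ reaches $[-a',\infty)$.

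Second, both laws have full support, so $\mathbb P(A_1\ge A_2+1)>0$. Since $u_n$ is bounded, $Q$ moves from $[-a',\infty)$ to $[a'+1,\infty)$ within a fixed number of steps with conditional probability at least $c$.

Third, from that time observe $Q$ every $\ell$ steps, and stop when $Q<a'$ or $|\Xi|>a$. For a small fixed $\gamma>0$, (A5) makes the stopped process $e^{-\gamma Q}$ a supermartingale. So the probability of stopping with $Q<a'$ is at most $e^{-\gamma}$. If the process never stops, then $Q_n\to\infty$ by (A5) and the strong law.

Thus $\mathbb P(E\mid\mathcal F_n)\ge c(1-e^{-\gamma})$ for all $n\ge n_0$, and Lévy's zero–one law gives $\mathbb P(E)=1$. Letting $a\to\infty$ shows that $Q_n\to\infty$ almost surely, that is, $Z_{n1}\to1$. ∎

## Appendix B. Technical results

**Lemma B.1.** Under Assumption 3, $S_n/T_n\to m$ almost surely. Equivalently, $\epsilon_n\sim\delta_n/m$.

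*Proof.* Since $\delta_n\to0$, we have $V_n=o(D_{n,1})$. By (A3), $\sum_km_kZ_{nk}\to m$. Hence
$$\sum_{i\le n}\mathbb E_{i-1}\Delta S_i=\sum_{i\le n}N_i\sum_km_kZ_{i-1,k}\sim mT_n.$$
The martingale $M_n=\sum_{i\le n}(\Delta S_i-\mathbb E_{i-1}\Delta S_i)$ satisfies $|\Delta M_i|\le KN_i$. It remains to show that $M_n=o(T_n)$.

From $T_i\le S_0(1+C_1)^i$ and $\delta_i\log i\to0$ we get $N_i=o(T_i/\log\log T_i)$. Let $n(l)=\max\{n:T_n\le2^l\}$. Then
$$\sum_{i\le n(l)}N_i^2\le2^l\max_{i\le n(l)}N_i=o(4^l/\log l).$$
By the maximal Azuma–Hoeffding inequality, $\mathbb P(\max_{n\le n(l)}|M_n|>\eta2^l)$ is summable in $l$ for each $\eta>0$. The Borel–Cantelli lemma finishes the proof. ∎

In the next two lemmas, Assumption 3 holds and $Y_n\in\mathbb R^p$ is adapted, with $Y_0=0$. We assume that for some constant $B$,
$$|\Delta Y_n|\le B\epsilon_n,\qquad|\mathbb E_{n-1}\Delta Y_n|\le\frac{B\epsilon_n^2}{\sqrt{V_n}},\qquad\big\|\mathbb E_{n-1}(\Delta Y_n\Delta Y_n^\top)-\epsilon_n^2I_p\big\|\le B\epsilon_n^3.\tag{B1}$$
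The step sizes depend on the path, and the accumulated drift may be as large as the fluctuations. We therefore argue directly.

**Lemma B.2.** If $p=3$, then $|Y_n|\to\infty$ almost surely.

*Proof.* Let $f(y)=(1+|y|^2)^{-1/4}$. Then $\|\nabla^jf\|\le Cf^{1+2j}$ for $j\le3$, and
$$\operatorname{tr}\nabla^2f=-\tfrac12\big(3+\tfrac12|y|^2\big)f^9\le-\tfrac14f^5.$$
Write $f=f(Y_{n-1})$. By Taylor's formula and (B1), for large $n$,
$$\mathbb E_{n-1}f(Y_n)-f\le\epsilon_n^2\Big(-\tfrac18f^5+C\delta_nf^5+CV_n^{-1/2}f^3\Big)\le-\tfrac1{16}\epsilon_n^2f^5+C\delta_n^2V_n^{-5/4}.$$
The last step uses Young's inequality with exponents $\frac53$ and $\frac52$. Since $\sum\delta_n^2V_n^{-5/4}<\infty$, Lemma C.3 shows that $f(Y_n)$ converges and that $\sum\epsilon_n^2f(Y_{n-1})^5<\infty$. As $\sum\epsilon_n^2=\infty$, the limit is $0$. ∎

For recurrence we must bring two coordinates into a small disc while keeping the others in a prescribed distant region.

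**Lemma B.3.** Let $p\ge2$, write $Y_n=(Y_n',Y_n'')\in\mathbb R^2\times\mathbb R^{p-2}$, and fix $y_0\in\mathbb R^2$, $w_0\in\mathbb R^{p-2}$ and $\eta>0$. Put $s_i=\sqrt{i!}$ and $n_i=\min\{n:V_n\ge s_i^2\}$. Almost surely, infinitely many of the events
$$E_i=\big\{\exists\,n\in[n_i,n_{i+1}]:\ |Y_n'-y_0|\le\eta,\ \ |Y_n''/s_i-w_0|\le2\big\}$$
occur.

*Proof.* Take $i$ large. Constants may depend on $y_0,w_0,\eta$, but not on $i$ or $n$. Write
$$s=s_i,\qquad\kappa=1/\log s,\qquad\bar\delta=\sup_{n>n_i}\delta_n.$$
Since $s^2\le V_n\le C_1^2n$ for $n\ge n_i$, Assumption 3 gives $\bar\delta=o(\kappa)$ as $i\to\infty$. For $n\ge n_i$ put
$$x_n=\Big(\frac{Y_n'-y_0}s,\ \frac{Y_n''}s-w_0\Big),\qquad a_n=\frac{\epsilon_n^2}{s^2},\qquad\mathcal T=\{(y,w):|y|\le\eta/s,\ |w|\le2\}.$$
Thus $E_i$ is the event that $x_n$ visits $\mathcal T$ by time $n_{i+1}$.

Define the superadditive, positively homogeneous operator
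$$\mathcal Lg=\tfrac12\operatorname{tr}\nabla^2g-B|\nabla g|-g.$$
Let $n>n_i$ and $x=x_{n-1}$, and let $\mathcal B$ be the ball of radius $B\bar\delta/s$ about $x$. For $g\in C^3(\mathcal B)$, Taylor's formula and (B1) give
$$\mathbb E_{n-1}g(x_n)\ge(1+a_n)g(x)+a_n\big[\mathcal Lg(x)-C\bar\delta\,\mathcal E(g)\big],\tag{B2}$$
where $\mathcal E(g)=\|\nabla^2g(x)\|+s^{-1}\sup_{\mathcal B}\|\nabla^3g\|$.

*Step 1: a test function.* For $x=(y,w)$ write $t=|y|$ and $v=(1-|w|^2)_+$, with $v=1$ if $p=2$. For a large constant $\lambda$ put
$$q(t)=t^{-1-\kappa}e^{-\lambda t},\qquad h(t)=\int_t^\infty q(u)\,du,\qquad g_1=h(t)v^4,\qquad g_2=e^{-\lambda\sqrt{1+|x|^2}}.$$
Products containing the factor $v$ are read as $0$ where $v=0$. The planar Laplacian of $h(|y|)$ equals $(\kappa/t+\lambda)q$, and $h\le q/\lambda$. The function $v^4$ is $C^3$, and
$$\tfrac12\operatorname{tr}\nabla^2(v^4)-B|\nabla(v^4)|\ge24v^2-(24+4p+8B)v^3\ge-C_0v^4,$$
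where $C_0$ depends only on $p$ and $B$. For $\lambda$ large it follows that, off $\mathcal T$,
$$\mathcal Lg_1\ge v^4q\Big(\frac\kappa{2t}+\frac\lambda2-B-\frac{C_0+1}\lambda\Big)\ge v^4q\Big(\frac\kappa{2t}+1\Big).$$
For $|x|\ge\frac12$ and $\lambda$ large,
$$\mathcal Lg_2\ge g_2\big(\lambda^2/10-\lambda p/2-\lambda B-1\big)\ge0.$$
Fix such a $\lambda$. For $|x|\le\frac12$ we have $\mathcal Lg_2\ge-C$ and $v^4q\ge(3/4)^4e^{-\lambda}$. Hence, for a small constant $\theta>0$, the function $g=g_1+\theta g_2$ satisfies
$$\mathcal Lg\ge\frac{\kappa\,v^4q}{2t}\quad\text{off }\mathcal T.\tag{B3}$$

*Step 2: the Taylor error.* Let $x\notin\mathcal T$. Clearly $\mathcal E(g_2)\le C$. If $|w|>2$, then $g_1$ vanishes on $\mathcal B$. Otherwise $t>\eta/s$. In that case, at every point of $\mathcal B$ the planar radius is at least $t/2$ and the value of $v$ is at most $\tilde v=v+C/s$.

For $u\ge\eta/(2s)$ we have $u^{-\kappa}\le C$. Hence $h(u)\le u^{-\kappa}/\kappa\le C\log s$, and the planar derivatives of $h$ of order $j=1,2,3$ at radius $u$ are bounded by $Cu^{-j}$. Also $\|\nabla^j(v^4)\|\le Cv^{4-j}$. The product rule and the bound $1/(st)\le1/\eta$ now give
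$$\mathcal E(g_1)\le C\Big(\frac{\tilde v^4}{t^2}+\frac{\tilde v^3}t+\log s\Big)\le C\Big(\frac{v^4}{t^2}+\log s\Big).$$
The second inequality uses $2\tilde v^2/t\le\tilde v^4/t^2+1$ and $s^{-4}t^{-2}\le C$.

For $t\le1$ we have $q/t\ge e^{-\lambda}t^{-2}$. Since $\bar\delta=o(\kappa)$, the term $C\bar\delta v^4/t^2$ is then absorbed by the right side of (B3). All remaining error terms are $O(\bar\delta\log s)=o(1)$. Thus (B2) yields deterministic numbers $\omega_i\ge0$ with $\omega_i\to0$ such that
$$\mathbb E_{n-1}\big(g(x_n)-\omega_i\big)\ge(1+a_n)\big(g(x_{n-1})-\omega_i\big)\quad\text{on }\{x_{n-1}\notin\mathcal T\}.$$
On the same event, $g(x_n)\le C\log s$.

*Step 3: the hitting probability.* By Step 2, the process
$$\frac{g(x_n)-\omega_i}{\prod_{n_i<l\le n}(1+a_l)},$$
stopped on entering $\mathcal T$, is a submartingale. By (4), $\sum_{n_i<l\le n_{i+1}}a_l\ge(i-1)/K^2$, so at time $n_{i+1}$ the denominator is at least $e^{ci}$.

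Fix $u>0$ and let $F_i=\{|Y_{n_i}|\le us_i\}$. On $F_i$ we have $\theta g_2(x_{n_i})\ge c_u>0$. If also $x_{n_i}\notin\mathcal T$, optional stopping gives
$$c_u-\omega_i\le C\log s_i\,\big(\mathbb P(E_i\mid\mathcal F_{n_i})+e^{-ci}\big).$$
If $x_{n_i}\in\mathcal T$, then $E_i$ holds. Since $\log s_i\le i\log i$, for all large $i$ we have
$$\mathbb P(E_i\mid\mathcal F_{n_i})\ge\frac{c_u'}{i\log i}\,\mathbf 1_{F_i}.\tag{B4}$$

*Step 4: conclusion.* We have $\sum_{l\le n}\delta_l^2V_l^{-1/2}\le2\sqrt{V_n}$. So (B1) and the Doob decomposition give $\mathbb E|Y_n|^2\le CV_n$, and therefore $\mathbb P(F_i^c)\le C/u^2$.

Let $\Omega_M=\{\sum_{i\ge2}\mathbf 1_{F_i}/(i\log i)\le M\}$. Then
$$M\ge\sum_{i\ge2}\frac{\mathbb P(\Omega_M\cap F_i)}{i\log i}\ge\sum_{i\ge2}\frac{(\mathbb P(\Omega_M)-C/u^2)_+}{i\log i},$$
which forces $\mathbb P(\Omega_M)\le C/u^2$ for every $M$. By (B4), $\sum_i\mathbb P(E_i\mid\mathcal F_{n_i})=\infty$ with probability at least $1-C/u^2$. Let $u\to\infty$ and apply Lemma C.4, noting that $E_i\in\mathcal F_{n_{i+1}}$. ∎

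The last lemma constructs the laws used in Theorem 4.2. Fix $\rho>1$. Given laws $\nu_1,\dots,\nu_d$, let $A_k$ and $A_{1k},A_{2k},\dots$ have law $\nu_k$, all these variables being independent. Define
$$U_k=\sum_{i\ge1}\rho^{-i}A_{ik},\qquad\Lambda_{jk}=\mathbb E\log(U_k+A_j)-\mathbb E\log(U_k+A_k).$$
The number $\Lambda_{jk}$ is the rate at which a rare color $j$ invades an urn dominated by color $k$.

**Lemma B.4.** For every $r\ge1$ and every tournament on $\{1,\dots,d\}$, there are $K\ge2$ and laws $\nu_k$ with full support in $\{1,\dots,K\}$ and the same first $r$ moments, such that $\Lambda_{jk}>0>\Lambda_{kj}$ whenever $j$ beats $k$.

*Proof.* Put $\tau_{jk}=1$ and $\tau_{kj}=-1$ when $j$ beats $k$, and put $\tau_{kk}=0$. If $\hat\nu_k$ is the Laplace transform of $\nu_k$, Frullani's integral gives
$$\Lambda_{jk}=\int_0^\infty\big(\hat\nu_k(s)-\hat\nu_j(s)\big)\prod_{i\ge1}\hat\nu_k(s\rho^{-i})\,\frac{ds}s.\tag{B5}$$
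We look for transforms of the form $\hat\nu_k=F_\theta+\eta\,g\,q_k$, where $0\le\theta\le\frac12$ and
$$F_\theta(s)=(1-\theta)e^{-s}+\frac\theta K\sum_{a=1}^Ke^{-as},\qquad g(s)=e^{-s}(1-e^{-s})^{r+1}.$$
Let $P_\theta(s)=\prod_{i\ge1}F_\theta(s\rho^{-i})\le1$. For bounded continuous $q,q'$ define
$$I_\theta(q)=\int_0^\infty gqP_\theta\,\frac{ds}s,\qquad J_\theta(q,q')=\int_0^\infty(gqP_\theta)(s)\sum_{i\ge1}\frac{gq'}{F_\theta}(s\rho^{-i})\,\frac{ds}s.$$
Since $g(s)/F_\theta(s)\le2s$, these forms are bounded in the supremum norm, uniformly in $\theta$ and $K$.

Now use the inequality $|\prod(1+x_i)-1-\sum x_i|\le x^2e^x$, where $x=\sum|x_i|$. In (B5) we take $x_i=\eta(gq_k/F_\theta)(s\rho^{-i})$, so that $x\le C\eta s$. As $g(s)\le e^{-s}$, we obtain
$$\Lambda_{jk}=\eta\,I_\theta(q_k-q_j)+\eta^2J_\theta(q_k-q_j,q_k)+O(\eta^3),\qquad\eta\to0.\tag{B6}$$

*Step 1: the case $\theta=0$.* Choose continuous functions $a_1,\dots,a_d$, compactly supported in $(1,\sqrt\rho)$ and orthonormal for the measure $(gP_0)(s)\,(g/F_0)(s/\rho)\,ds/s$. Choose a nonzero continuous $a_0\ge0$, compactly supported in $(\sqrt\rho,\rho)$. Put
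$$q_k^0(s)=a_k(s)-\sum_{l=1}^d\tau_{lk}\,a_l(\rho s)+c_ka_0(s),$$
with $c_k$ chosen so that $I_0(q_k^0)=0$.

These functions are supported in $(\rho^{-1},\rho^{-1/2})\cup(1,\sqrt\rho)\cup(\sqrt\rho,\rho)$. For $i\ge1$, both $s$ and $s\rho^{-i}$ lie in this set only when $i=1$ and $s\in(1,\sqrt\rho)$. Orthonormality therefore gives $J_0(q_j^0,q_k^0)=-\tau_{jk}$.

*Step 2: passage to probability laws.* Let $\varepsilon>0$. By the Weierstrass theorem, choose polynomials $q_k$ in $e^{-s}$ with $\|q_k-q_k^0\|_\infty\le\varepsilon$. Fix $K\ge r+2+\max_k\deg q_k$.

By dominated convergence, we can choose $\theta>0$ so small that $I_\theta(q_k)=O(\varepsilon)$, $J_\theta(q_j,q_k)=-\tau_{jk}+O(\varepsilon)$ and $I_\theta(1)\ge I_0(1)/2$. The implied constants do not depend on $K$ or $\theta$. Subtract the constant $I_\theta(q_k)/I_\theta(1)=O(\varepsilon)$ from each $q_k$. If $\varepsilon$ was small enough, we now have
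$$I_\theta(q_k)=0,\qquad|J_\theta(q_k-q_j,q_k)-\tau_{jk}|\le\tfrac12.$$

Each $gq_k$ is a polynomial in $e^{-s}$ of degree at most $K$ with no constant term, and it vanishes to order at least $r+1$ at $s=0$. So for small $\eta>0$, the function $F_\theta+\eta gq_k$ is the Laplace transform of a law with full support in $\{1,\dots,K\}$, whose first $r$ moments do not depend on $k$. By (B6), for small $\eta$ the rate $\Lambda_{jk}$ has the sign of $\tau_{jk}$ for all $j\ne k$. ∎

## Appendix C. Some auxiliary results

**Lemma C.1** (Stout [20]). If $M_n$ is a real martingale with uniformly bounded increments and $\langle M\rangle_n\to\infty$ almost surely, then $\limsup_nM_n/\sqrt{2\langle M\rangle_n\log\log\langle M\rangle_n}=1$ almost surely.

**Lemma C.2** (Corollary 3.1 in [10], with the Cramér–Wold device). Let $\mathbf M_n$ be a vector martingale with uniformly bounded increments, and let $v_n\to\infty$ be deterministic. If $\langle\mathbf M\rangle_n/v_n$ converges in probability to a constant matrix $\Sigma$, then $\mathbf M_n/\sqrt{v_n}\Rightarrow\mathcal N(0,\Sigma)$.

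**Lemma C.3** (Robbins and Siegmund [17]). Let $f_n,a_n,b_n\ge0$ be adapted, with $\mathbb E_nf_{n+1}\le f_n-a_n+b_n$ and $\sum b_n<\infty$ almost surely. Then almost surely $f_n$ converges and $\sum a_n<\infty$.

**Lemma C.4** (Lévy; Corollary 2.3 in [10]). Let $(\mathcal G_i)$ be a filtration and $E_i\in\mathcal G_{i+1}$. Almost surely, infinitely many $E_i$ occur if and only if $\sum_i\mathbb P(E_i\mid\mathcal G_i)=\infty$.
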